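# The price of measurability in partial monitoring obeys one of four laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial-monitoring games with finitely many actions and a Borel space of outcomes. Let $\alpha$ be the exponent of the minimax regret, and $\beta$ the exponent when strategies must be Borel measurable. For every loss structure we determine exactly which pairs $(\alpha,\beta)$ occur. With two actions, the reduction to bandits survives in an approximate Borel form and gives $\beta=\alpha$. With more actions, every loss structure without a dominant action admits games with $\beta>\alpha$. For $1/2\le\alpha\le 2/3$, the largest possible $\beta$ is then $\frac{\alpha}{2-2\alpha}$, $\frac{2-2\alpha}{4-5\alpha}$ or $1$, depending on the geometry of the losses.

## 1 Introduction

A *game* $\mathbf G$ between Learner and Nature has an action set $\underline N=\{1,\dots,N\}$ and an outcome space $X$. It is specified by a loss map $\ell:X\to[0,1]^N$ and feedback maps $h_1,\dots,h_N:X\to Y$, all known to both players. The spaces $X,Y$ are standard Borel, and the maps are Borel. The game is *finite* if $X$ is.

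Nature secretly fixes outcomes $J_1,\dots,J_T\in X$. In round $t$, Learner draws an action $I_t$, pays $\ell_{I_t}(J_t)$, and sees only $h_{I_t}(J_t)$. A *strategy* $\mathcal A$, which may depend on $T$, maps the past actions and feedback to the distribution of the next action. Its worst-case regret is
$$\bar R_T(\mathcal A,\mathbf G)=\sup_{J_1,\dots,J_T}\Big(\mathbb E\sum_{t=1}^T\ell_{I_t}(J_t)-\min_{i\in\underline N}\sum_{t=1}^T\ell_i(J_t)\Big).$$

Once the outcomes are fixed, only finitely many histories can occur, so the expectation exists for every strategy. The *minimax regret* $R_T^*(\mathbf G)$ is the infimum of $\bar R_T$ over all strategies. To be run on data with a continuous distribution, however, a strategy should be measurable. The *Borel minimax regret* $R^{\mathrm B}_T(\mathbf G)$ is the infimum over Borel strategies. Our aim is to compare the two.

**Definition 1.** The *exponents* of $\mathbf G$ are
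$$\alpha=\limsup_{T\to\infty}\frac{\ln(1+R_T^*(\mathbf G))}{\ln T},\qquad \beta=\limsup_{T\to\infty}\frac{\ln(1+R_T^{\mathrm B}(\mathbf G))}{\ln T}.$$
Its *loss set* is the convex hull $K$ of $\ell(X)$. An action $i$ is *optimal* at $y\in K$ if its *gap* $\Delta_i(y)=y_i-\min_jy_j$ is zero. It is *dominant* if it is optimal on all of $K$.

**Lemma 1.** If there is a dominant action, both minimax regrets vanish. Otherwise $1/2\le\alpha\le\beta\le1$.

All lemmas are proved in the Appendix.

## 2 Previous work

Our starting point is the reduction of Antos, Bartók and Szepesvári (2011).

**Theorem 1.** In a finite two-action game whose minimax regret is neither zero nor linear, there are real functions $f_1,f_2$ with $\ell_1-\ell_2=f_1\circ h_1-f_2\circ h_2$. Thus the game reduces to a bandit game, and $R_T^*=\Theta(\sqrt T)$.

The lower bound holds for any number of actions (Antos et al., 2013).

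**Theorem 2.** A finite game without a dominant action has $R_T^*=\Omega(\sqrt T)$.

Finite games have since been classified: their exponents are $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a). For arbitrary outcome spaces, Lattimore and Szepesvári (2019b) proved that $R_T^*$ is the worst Bayesian regret over finitely supported priors. Lattimore (2022) characterized $\alpha$ by an information ratio and obtained the following.

**Theorem 3.** Every number in $[1/2,1]$ is the exponent $\alpha$ of some game with infinitely many outcomes.

These two papers allow all strategies, and use finite supports to avoid questions of measurability. They do not determine $\beta$.

The closest precedent for a gap between $\alpha$ and $\beta$ comes from approximation theory. Sums $f_1\circ h_1+f_2\circ h_2$ are governed by alternating paths, or "lightning bolts" (Diliberto and Straus, 1951; Marshall and O'Farrell, 1983). Two continuous maps on a compact metric space that uniformly separate atomic measures also uniformly separate all measures. Sternfeld (1986) showed that this fails for three maps. We take the contrast between two and three maps from this line of work.

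We borrow three further tools. The tree recursion in Proposition 2 is the usual one behind paradoxical decompositions (Wagon, 1985). Lemmas 2 and 3 adapt the analysis of Lattimore and Szepesvári (2019b), which builds on Russo and Van Roy (2016). Hiding a bit in long ranges of feedback symbols, at many scales, follows Lattimore and Szepesvári (2019a) and Lattimore (2022).

What is new here is the exact region of pairs $(\alpha,\beta)$ for every loss set.

## 3 Result

We show that, apart from the number of actions, the answer depends only on how the actions tie. We begin with the geometry.

Fix a loss set $K$ without a dominant action. Interiors and hyperplanes are taken in its affine hull $A$, and $V=A-A$. Two actions are *duplicates* if $y_i=y_j$ on $A$. Constants $c,C>0$ and implied constants do not depend on the horizon.

**Definition 2.** A *tie hyperplane* is a set $\{y\in A:y_i=y_j\}$, where $y_i-y_j$ is not constant on $A$. A *crossing point* is an interior point of $K$ that lies on exactly one tie hyperplane and has two optimal actions that are not duplicates. (Hyperplanes that coincide are counted once.) A *wall* is the set $S$ of actions optimal at a crossing point. It is *thin* if $|S|=2$ and *thick* otherwise.

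Let $S$ be a wall, and let $\varphi$ be an affine function whose zero set is the tie hyperplane through its crossing point. For $i,j\in S$, the difference $y_i-y_j$ is a multiple of $\varphi$. Hence, fixing $i_0\in S$, there are numbers $t_i$ with
$$y_i=y_{i_0}+t_i\varphi(y)\qquad(i\in S,\ y\in A).\tag{1}$$
Fix actions $a,b\in S$ with the largest and the smallest $t_i$, call them the *ends* of $S$, and put $d_S(y)=y_a-y_b$. Every $y_i$ with $i\in S$ lies between $y_a$ and $y_b$. The *normal* of $S$ is the non-zero linear functional $w\mapsto w_a-w_b$ on $V$.

No wall is a proper subset of another. Indeed, if $S'\subseteq S$, then (1) forces $\varphi$ to vanish at a crossing point of $S'$. All actions of $S$ tie there, so $S\subseteq S'$.

**Definition 3.** The *type* of $K$ and the function $\psi_K$ are as follows.

| Type | Condition | $\psi_K(\alpha)$ for $\frac12\le\alpha\le\frac23$ | $\psi_K(\alpha)$ for $\alpha>\frac23$ |
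|---|---|---|---|
| I | $N=2$ | $\alpha$ | $\alpha$ |
| II | $N\ge3$ and all walls are thin | $\dfrac{\alpha}{2-2\alpha}$ | $1$ |
| III | there are thick walls, and their normals all lie in the span of the normals of thin walls | $\dfrac{2-2\alpha}{4-5\alpha}$ | $1$ |
| IV | the normal of some thick wall lies outside that span | $1$ | $1$ |

All four types occur. The convex hulls of the columns of
$$\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\\1&1\end{pmatrix},\quad
\begin{pmatrix}0&1\\ \frac16&\frac23\\ \frac13&\frac13\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\\ \frac12&\frac12\end{pmatrix}\tag{2}$$
have types I, II, III and IV, respectively. We will prove that the possible exponents are exactly those with $1/2\le\alpha\le\beta\le\psi_K(\alpha)$.

Call an action *Pareto* if it is optimal on a non-empty open subset of $K$.

**Lemma 2.** For every $y\in K$ there is a Pareto action $r$, optimal at $y$, with the following property. For every Pareto action $j$ there are walls $S_1,\dots,S_m$, with $0\le m<N$, and signs such that
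$$z_j-z_r=\sum_{q=1}^m\pm d_{S_q}(z)\quad\text{for all }z\in K,\qquad y_i\le y_j\quad\text{for all }i\in S_1\cup\dots\cup S_m.$$
In particular, $K$ has at least one wall.

**Definition 4.** Let the loss vectors of $\mathbf G$ lie in $K$. A wall $S$ of $K$ is *$(B,D,\delta)$-observable* in $\mathbf G$ if there are functions $f_i:Y\to[-B,B]$ and $g_i:Y\to[-D,D]$ such that
$$\Big|d_S(\ell(x))-\sum_{i\in S}f_i(h_i(x))-\sum_{i\in\underline N}g_i(h_i(x))\Big|\le\delta\qquad\text{for all }x\in X.$$
It is *Borel observable* with these parameters if the functions can be chosen Borel. The *cost* of the parameters at horizon $T$ is
$$B\sqrt T+(DT)^{2/3}+\delta T.$$

The next two lemmas supply our upper and lower bounds on the regret.

**Lemma 3.** If every wall is observable at cost at most $M$, then $R^*_T\le C_NM$, where $C_N$ depends only on $N$. If every wall is Borel observable at cost at most $M$, then $R^{\mathrm B}_T\le C_NM$.

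**Lemma 4.** Let $P_+,P_-$ be finitely supported distributions on $X$ with mean loss vectors $y^+,y^-$. Let $\mathrm{KL}_i$ be the relative entropy of $P_+\circ h_i^{-1}$ with respect to $P_-\circ h_i^{-1}$. Suppose that $\Delta,\rho>0$ and that, for every action $i$,
$$\Delta_i(y^+)+\Delta_i(y^-)\ge\Delta,\qquad \mathrm{KL}_i\le\frac1{4T}+\frac{\Delta_i(y^+)}{4\rho}.$$
Then $R_T^*\ge\min(\rho,\,T\Delta/4)$.

Our first proposition extends Theorem 1. Low regret, even if achieved by a non-measurable strategy, makes the two actions of a thin wall approximately a bandit game after a Borel recoding of their feedback.

**Proposition 1.** Let $\mathbf G$ have loss set $K$, let $S$ be a thin wall, and let $\rho>R_T^*(\mathbf G)$. There is a constant $C$, depending only on $K$, such that:

a) If $N=2$, then $S$ is Borel $(C\rho/\sqrt T,\ 0,\ C\rho/T)$-observable.

b) If $N\ge3$ and $\rho\ge1$, then $S$ is Borel $(C\rho/\sqrt T,\ 0,\ C\rho^{3/2}/T)$-observable.

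*Proof.* Write $S=\{a,b\}$ and $d=\ell_a-\ell_b$. Consider the vertex set $\{a,b\}\times Y$. Each outcome $x$ gives a *step* of sign $+1$ from $(b,h_b(x))$ to $(a,h_a(x))$, and a step of sign $-1$ in the opposite direction. The *weight* of a step is its sign times $d(x)$. A *walk* is a sequence of steps, each starting where the previous one ends, and its weight is the sum of their weights. The following lemma reduces the problem to bounding these weights.

**Lemma 5.** Let $B,\delta>0$. If every walk of every length $n$ has weight at most $B+n\delta$, then $S$ is Borel $(B,0,2\delta)$-observable.

Let $u$ be a crossing point of $S$. As $u$ is interior and $K$ is bounded, there is $\kappa\in(0,1)$ such that $(u-\kappa y)/(1-\kappa)\in K$ for all $y\in K$. Choose $\eta>0$ with $\Delta_i(u)\ge2\eta$ for all $i\notin S$.

Take a walk of weight $W>0$, with outcomes $x_1,\dots,x_n$ and signs $\varepsilon_1,\dots,\varepsilon_n$. Writing $[x]$ for the unit mass at $x$, set
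$$\nu=\sum_{q=1}^n\varepsilon_q[x_q],\qquad \mu=\frac1{2n}\sum_{q=1}^n[x_q]+\frac{[x_1]+[x_n]}4.$$
The signs alternate, so $|\nu(X)|\le1$. Also $|\nu|\le2n\mu$.

Let $i\in S$. Two consecutive steps meeting in $\{i\}\times Y$ cancel in $\nu\circ h_i^{-1}$. Only the first and last steps can survive, and therefore $|\nu\circ h_i^{-1}|\le4\,\mu\circ h_i^{-1}$.

By the choice of $\kappa$, there is a finitely supported distribution $P_0\ge\kappa\mu$ with mean loss vector $u$. The measure $\nu'=\nu-\nu(X)P_0$ has total mass zero. Since $u_a=u_b$, the integral of $d$ against $\nu'$ is $W$. Moreover,
$$|\nu'|\le\frac{3n}{\kappa}P_0,\qquad |\nu'\circ h_i^{-1}|\le\frac5\kappa\,P_0\circ h_i^{-1}\quad(i\in S).\tag{3}$$

Put $\lambda=1$ in case a) and $\lambda=\sqrt\rho$ in case b). Let
$$\theta=c\min\Big(\frac1{\sqrt T},\frac1{n\lambda}\Big),\qquad P_\pm=P_0\pm\theta\nu',$$
where $c\le\kappa/10$ is small and depends only on $K$. By (3), $P_\pm$ are probability distributions. Their mean loss vectors satisfy
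$$y^\pm_a-y^\pm_b=\pm\theta W,\qquad \|y^\pm-u\|_\infty\le3c/\kappa.$$
For small $c$, every $i\notin S$ has $\Delta_i(y^\pm)\ge\eta\ge c\ge\theta W$, because $W\le n$. So the first condition of Lemma 4 holds with $\Delta=\theta W$.

If distributions satisfy $|Q_\pm-Q_0|\le\epsilon Q_0$ with $\epsilon\le1/2$, then $\mathrm{KL}(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)\le8\epsilon^2$. Hence (3) gives
$$\mathrm{KL}_i\le\frac{200c^2}{\kappa^2T}\quad(i\in S),\qquad \mathrm{KL}_i\le\frac{72c^2}{\kappa^2\rho}\quad(i\notin S).$$
The latter actions exist only in case b). For small $c$, the second condition of Lemma 4 holds too.

Since $\rho>R_T^*$, Lemma 4 yields $T\theta W/4\le\rho$. Thus
$$W\le\frac4c\Big(\frac\rho{\sqrt T}+n\,\frac{\rho\lambda}T\Big),$$
and Lemma 5 completes the proof. ∎

We turn to the examples. The first ingredient adds feedback that is useless to Borel strategies, yet lets any three actions estimate everything.

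Let $\mathbf G$ have countably many outcomes. The rotation group $SO(3)$ contains a free group of rank two (Wagon, 1985, Chapter 2), and hence one of countably infinite rank. Choose distinct free generators $\gamma_{i,x}$, for $i\in\underline N$ and $x\in X$. The *twisted game* $\mathbf G^\sharp$ has outcomes $(x,\omega)\in X\times SO(3)$, loss vector $\ell(x)$, and feedback
$$h_i^\sharp(x,\omega)=\big(h_i(x),\ \gamma_{i,x}\,\omega\big).$$

**Proposition 2.**

a) $R_T^{\mathrm B}(\mathbf G^\sharp)\ge R_T^*(\mathbf G)$.

b) Let $U$ be a set of three actions and let $F:X\times SO(3)\to[-D,D]$. Then $F=\sum_{i\in U}f_i\circ h_i^\sharp$ for some functions $f_i$ with values in $[-D,D]$.

*Proof.* a) Given a Borel strategy for $\mathbf G^\sharp$, play it in $\mathbf G$, appending a fresh Haar-distributed rotation to each feedback. On outcomes $x_1,\dots,x_T$, the actions have the same law as in $\mathbf G^\sharp$ on the outcomes $(x_t,\omega_t)$ with independent Haar-distributed $\omega_t$. This follows from the invariance of Haar measure. So the regret in $\mathbf G$ is an average of regrets in $\mathbf G^\sharp$. Taking the conditional law of each action given the visible history removes the private randomness.

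b) Form the bipartite graph that joins each outcome $(x,\omega)$ to its three *signals* $(i,h_i^\sharp(x,\omega))$, $i\in U$. We claim that it is a forest.

Suppose a cycle visits the outcomes $(x_0,\omega_0),\dots,(x_m,\omega_m)=(x_0,\omega_0)$, passing through a signal of action $i_q$ just before $(x_q,\omega_q)$. Then
$$\omega_q=\gamma_{i_q,x_q}^{-1}\,\gamma_{i_q,x_{q-1}}\,\omega_{q-1}.$$
We have $x_q\ne x_{q-1}$, since otherwise the two outcomes would coincide. We have $i_{q+1}\ne i_q$, since an outcome has only one signal per action. Composing the $m$ identities therefore gives a non-empty reduced word equal to the identity, which is impossible.

Using the axiom of choice, pick a root signal in each tree and give it the value $0$. Now proceed away from the roots. Each outcome $(x,\omega)$ has one parent signal, with some value $v$, and two child signals. Give both children the value $(F(x,\omega)-v)/2$. By induction all values lie in $[-D,D]$, and the three values at each outcome sum to $F(x,\omega)$. These values define the $f_i$; symbols that never occur receive $0$. ∎

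**Remark 1.** The recursion shows why three actions are needed. With one child in place of two, the inherited value is not halved, and it can grow along a path.

For a first example, twist the game that has the last loss matrix in (2) and constant feedback. Every Borel strategy has regret at least $T/2$, by part a). The only wall is thick, so part b) and Lemma 3 give $R_T^*=O(\sqrt T)$.

The second ingredient is a countable game with a prescribed exponent $\xi\in[1/2,1]$. Fix a wall $S$ with ends $a,b$ and crossing point $u$, and a direction $w\in V$ with $w_a>w_b$. Shrink $w$ so that $u\pm w\in K$ and so that, for some $\eta>0$, every action outside $S$ has gap at least $\eta$ on the segment $[u-w,u+w]$. For integers $k\ge1$, let
$$n_i(k)=\begin{cases}\lceil k^{1/2}\rceil,& i\in S,\\ \lceil k^{\xi/2}\rceil,& i\notin S.\end{cases}$$

The outcomes of the game $\mathbf G_\xi$ are the triples $(k,s,z)$ with $k\ge1$, $s\in\{0,1\}$, $z\in\mathbb Z^N$ and $|z_i|<n_i(k)$ for all $i$. With $\mathbf e_i$ the $i$th unit vector, set
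$$\ell(k,s,z)=u+(2s-1)k^{\xi-1}w,\qquad h_i(k,s,z)=(k,\ z+s\,\mathbf e_i).$$

**Proposition 3.**

a) $R^*_T(\mathbf G_\xi)\ge cT^\xi$ for all $T$.

b) Let $S'$ be any wall of $K$. Put $\sigma=1/2$; if $S'\ne S$, one may instead put $\sigma=\xi/2$. For real $k_0\ge1$, let $B=Ck_0^{\max(\sigma+\xi-1,\,0)}$, where $C$ is an absolute constant. Then $S'$ is Borel $(B,0,k_0^{\xi-1})$-observable in both $\mathbf G_\xi$ and $\mathbf G_\xi^\sharp$.

c) If $N\ge3$, then $S'$ is also $(B,k_0^{\xi-1},0)$-observable in $\mathbf G_\xi^\sharp$.

*Proof.* a) Let $p_n$ be the distribution on $\mathbb Z$ proportional to $\max(n-|m|,0)^2$. Its normalizing constant is $(2n^3+n)/3$, so
$$\sum_m\Big(\sqrt{p_n(m)}-\sqrt{p_n(m-1)}\Big)^2=\frac{6n}{2n^3+n}\le\frac3{n^2}.$$
Fix a small constant $\theta\in(0,1/4]$. Under $P_\pm$, let $k=T$, let $s=1$ with probability $1/2\pm\theta$, and let $z_i\sim p_{n_i(T)}$, all independently.

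The mean loss vectors are $y^\pm=u\pm2\theta T^{\xi-1}w$. Therefore, for every $i$,
$$\Delta_i(y^+)+\Delta_i(y^-)\ge2u_i-y^+_b-y^-_a\ge2\theta T^{\xi-1}(w_a-w_b).$$

In the feedback of action $i$, only the coordinate $z_i+s$ depends on $s$, and it is independent of the others. With $p=p_{n_i(T)}$, the $\chi^2$ bound gives
$$\mathrm{KL}_i\le16\theta^2\sum_m\frac{(p(m)-p(m-1))^2}{p(m)+p(m-1)}\le32\theta^2\sum_m\Big(\sqrt{p(m)}-\sqrt{p(m-1)}\Big)^2\le\frac{96\theta^2}{n_i(T)^2}.$$
This is at most $96\theta^2/T$ for $i\in S$, and at most $96\theta^2/T^\xi$ for $i\notin S$. The latter actions have gap at least $\eta$. For small $\theta$, Lemma 4 applies with $\rho=T^\xi$ and gives the claim.

b) Choose $j\in S'$ with $n_j(k)\le2k^\sigma$ for all $k$. For $\sigma=1/2$, any $j$ will do. If $S'\ne S$, then $S'\not\subseteq S$, and any $j\in S'\setminus S$ will do for $\sigma=\xi/2$. Let $i$ be another action of $S'$.

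Let $\zeta\in[-1,1]$ be the value of the normal of $S'$ at $w$. Then
$$d_{S'}(\ell(k,s,z))=d_{S'}(u)+\zeta(2s-1)k^{\xi-1}.\tag{4}$$
Every action sees $k$, so we may define the functions separately for each $k$.

For $k\le k_0$, substitute $s=(z_j+s)-z_j$ in (4). Action $j$ sees the first term, action $i$ sees the second, and both are at most $n_j(k)$ in absolute value. This represents (4) exactly, with functions bounded by $B$.

For $k>k_0$, use the constant $d_{S'}(u)$. The error is at most $k_0^{\xi-1}$. The same functions work in $\mathbf G_\xi^\sharp$ by ignoring the rotation.

c) Apply Proposition 2 b) to the error left in part b), using any three actions. ∎

The three propositions now combine into the classification.

**Theorem 4.** Let $K$ be a loss set without a dominant action.

a) Every game with loss set $K$ has exponents satisfying
$$1/2\le\alpha\le\beta\le\psi_K(\alpha).$$
In type I, moreover, $R_T^{\mathrm B}\le CR_T^*$ for all $T$.

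b) Conversely, for all $\alpha,\beta\in[1/2,1]$ with $\alpha\le\beta\le\psi_K(\alpha)$, there is a game with loss set $K$ for which
$$R^*_T=\Theta(T^\alpha)\qquad\text{and}\qquad R^{\mathrm B}_T=\Theta(T^\beta).$$

*Proof.* a) In type I the only wall is $\{1,2\}$. Proposition 1 a) and Lemma 3 give $R_T^{\mathrm B}\le C\rho$ for every $\rho>R^*_T$, as required.

By Lemma 1, it remains to treat types II and III with $\alpha<2/3$. Fix $p\in(\alpha,2/3)$. For all large $T_0$, Proposition 1 b) applies at horizon $T_0$ with $\rho=T_0^p$. Thus every thin wall is Borel $(B,0,\delta)$-observable, where
$$B=CT_0^{p-1/2},\qquad\delta=CT_0^{3p/2-1}.$$

In type II, take $T_0=\lceil T^{1/(1-p)}\rceil$. Lemma 3 gives
$$R_T^{\mathrm B}=O(B\sqrt T+\delta T)=O\big(T^{p/(2-2p)}\big).$$

In type III, every $d_S$ equals on $A$ a constant plus a fixed linear combination of the $d_{S'}$ with $S'$ thin. So every wall is Borel $(0,O(B),O(\delta))$-observable. Take $T_0=\lceil T^{2/(4-5p)}\rceil$. Lemma 3 gives
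$$R_T^{\mathrm B}=O\big((BT)^{2/3}+\delta T\big)=O\big(T^{(2-2p)/(4-5p)}\big).$$
Letting $p\downarrow\alpha$ proves both bounds.

b) Choose the wall $S$ and the direction $w$ that define the games $\mathbf G_\xi$ as follows.

- In types I and II, take any wall and any $w$ with $w_a>w_b$.
- In type III, do the same with a thick wall.
- In type IV, take a thick wall whose normal is outside the span of the thin normals. Take $w$ with $w_a>w_b$ on which all thin normals vanish.

Let $\mathbf F$ be a game with loss set $K$ in which every action reveals the loss vector. Let $\mathbf G$ be the disjoint union of $\mathbf F$, $\mathbf G_\alpha$ and $\mathbf G_\beta^\sharp$: Nature may use the outcomes of all three, and the feedback also names the part used. Its loss set is $K$.

Nature can stay within one part. Hence Propositions 3 a) and 2 a) give
$$R_T^*(\mathbf G)\ge cT^\alpha,\qquad R_T^{\mathrm B}(\mathbf G)\ge cT^\beta.$$

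For the upper bounds, the functions in Definition 4 can be chosen separately on each part. Every wall is Borel observable at cost $\sqrt T$ in $\mathbf F$. By Proposition 3 b), with $\sigma=1/2$ and $k_0=T$, it is Borel observable at cost $O(T^\alpha)$ in $\mathbf G_\alpha$ and at cost $O(T^\beta)$ in $\mathbf G_\beta^\sharp$. Lemma 3 gives $R_T^{\mathrm B}(\mathbf G)=O(T^\beta)$. This settles type I, where $\beta=\alpha$.

In the other types, it remains to show that every wall $S'$ is observable at cost $O(T^\alpha)$ in $\mathbf G_\beta^\sharp$. A thick wall is $(1,0,0)$-observable by Proposition 2 b). So let $S'$ be thin.

*Type II.* Use Proposition 3 c) with $\sigma=1/2$ and $k_0=T^{1/(2\beta+1)}$. The cost is
$$O\Big(k_0^{\beta-1/2}\sqrt T+(k_0^{\beta-1}T)^{2/3}\Big)=O\big(T^{2\beta/(2\beta+1)}\big).$$
The assumption $\beta\le\psi_K(\alpha)$ gives $2\beta/(2\beta+1)\le\alpha$.

*Type III.* Here $S'\ne S$, so Proposition 3 c) applies with $\sigma=\beta/2$. If $\beta\le2/3$, the choice $k_0=T$ has cost $O(\sqrt T)$. Otherwise take $k_0=T^{1/(5\beta-2)}$. The cost is
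$$O\Big(k_0^{3\beta/2-1}\sqrt T+(k_0^{\beta-1}T)^{2/3}\Big)=O\big(T^{(4\beta-2)/(5\beta-2)}\big).$$
Again $\beta\le\psi_K(\alpha)$ makes this exponent at most $\alpha$.

*Type IV.* Here $\zeta=0$ in (4). The loss difference is constant, so $S'$ is $(1,0,0)$-observable.

In each case Lemma 3 gives $R_T^*(\mathbf G)=O(T^\alpha)$. ∎

## Appendix

*Proof of Lemma 1.* Always playing a dominant action is a Borel strategy with zero regret, and constant outcome sequences show that no strategy does better.

Otherwise, choose for each action an outcome at which it is not optimal. These outcomes form a finite game without a dominant action. Theorem 2 gives $c\sqrt T\le R_T^*\le R_T^{\mathrm B}\le T$ for large $T$. ∎

*Proof of Lemma 2.* Call an interior point of $K$ *generic* if it is on no tie hyperplane. The actions optimal at a generic point are duplicates of each other and stay optimal nearby. Take generic points $y^n\to y$. After passing to a subsequence, one action $r$ is optimal at all of them. It is Pareto, and it is optimal at $y$.

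Fix $n$ and a Pareto action $j$. Choose a generic point $v$ at which $j$ is optimal, such that the segment $[v,y^n]$ misses every intersection of two distinct tie hyperplanes. This is possible because those intersections have codimension at least two, so the bad points $v$ lie in finitely many hyperplanes.

Along the segment, the minimal loss is concave and piecewise affine, with $m+1\le N$ pieces. If $m=0$, then $j$ and $r$ are both optimal at $v$. They are then duplicates, and the empty sum works.

Otherwise let $j=j_0,j_1,\dots,j_m=r$ be optimal on the successive pieces. The breakpoint between $j_{q-1}$ and $j_q$ is a crossing point; let $S_q$ be its wall. The function $\varphi$ in (1) changes sign there. Hence $j_{q-1}$ and $j_q$ are the two ends of $S_q$ up to duplicates, and
$$z_{j_{q-1}}-z_{j_q}=\pm d_{S_q}(z)\qquad(z\in A).$$
Summing over $q$ gives the identity.

The left side above is affine along the segment, vanishes at the breakpoint, and is positive just after it. It is therefore positive at $y^n$. Thus $y^n_{j_q}\le y^n_j$ for all $q$, and (1) gives $y_i^n\le y^n_j$ for all $i\in S_q$. Some sequence of signed walls occurs for infinitely many $n$, and passing to the limit proves the inequalities.

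Finally, if there were no walls, all Pareto actions would be duplicates. Some Pareto action is optimal at each point, so they would be dominant. ∎

*Proof of Lemma 3.* Taking the largest value of each parameter over the walls, we may use one triple $(B,D,\delta)$ of cost at most $3M$. If $D^2>T$, this cost exceeds $T$ and there is nothing to prove. So assume $D^2\le T$, and let $\pi=\frac12(D^2/T)^{1/3}$. If $D=0$, omit the terms containing $D$ below.

Round all the functions in Definition 4 towards zero so that they take finitely many values. This increases $\delta$ by an arbitrarily small amount. Replace the feedback of each action by the list of values of its functions. A strategy that uses only these lists is Borel whenever the functions are.

There are finitely many deterministic strategies of this kind, and any mixture of them can be realized by a strategy of the same kind. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary finitely supported prior on $X^T$.

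Let $I^*$ be a Pareto action that is best in hindsight; one exists by Lemma 2. In round $t$, condition on the history and put
$$y=\mathbb E\,\ell(J_t),\qquad q_j=\mathbb P(I^*=j),\qquad y^j=\mathbb E[\ell(J_t)\mid I^*=j],$$
considering only those $j$ with $q_j>0$. Let $r$ be given by Lemma 2 for $y$. The expected regret of action $i$ in this round is
$$y_i-y_r+\sum_jq_j(y_r^j-y_j^j).$$
Let $j$ index the largest term of the sum. If that term is not positive, play $r$, whose regret is then not positive.

Otherwise, let $\tau_i$ be the total variation distance between the law of the feedback of action $i$ and its law given $I^*=j$. Let $i_1$ maximize $\tau_i$ among the actions with $y_i\le y_j$, and let $i_2$ maximize it among all actions. Each wall supplied by Lemma 2 satisfies
$$|d_S(y)-d_S(y^j)|\le2\delta+2N(B\tau_{i_1}+D\tau_{i_2}).$$
Summing over these walls,
$$(y_j-y_r)+(y^j_r-y^j_j)\le2N\delta+2N^2(B\tau_{i_1}+D\tau_{i_2}).$$

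Play $i_1$ with probability $q_j/2$, play $i_2$ with probability $\pi$, and otherwise play $r$. The expected regret of the round is at most
$$\pi+\tfrac12q_j(y_j-y_r)+Nq_j(y_r^j-y_j^j)\le\pi+2N^2\delta+2N^3q_j(B\tau_{i_1}+D\tau_{i_2}).$$

Let $\iota_t$ be the mutual information, given the history, between $I^*$ and this round's action and feedback. By Pinsker's inequality, $\iota_t\ge2\,\mathbb P(I_t=i)\,q_j\tau_i^2$ for every $i$. Hence $q_j\tau_{i_1}\le\sqrt{\iota_t}$ and $q_j\tau_{i_2}\le\sqrt{\iota_t/\pi}$.

The chain rule gives $\sum_t\mathbb E\,\iota_t\le\ln N$. By Cauchy–Schwarz, the Bayesian regret is at most
$$\pi T+2N^2\delta T+2N^3\Big(B+\frac D{\sqrt\pi}\Big)\sqrt{T\ln N}.$$
Substituting the value of $\pi$ proves the lemma. ∎

*Proof of Lemma 4.* Consider a strategy with worst-case regret $R<\rho$. Let $\mathbb P_\pm$ be the law of the history when the outcomes are drawn independently from $P_\pm$. These laws have finite support, so no measurability is needed.

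By Jensen's inequality for the minimum, $R\ge\sum_t\mathbb E_\pm\Delta_{I_t}(y^\pm)$ for both signs. The chain rule then gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\sum_t\mathbb E_+\mathrm{KL}_{I_t}\le\frac14+\frac R{4\rho}\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Consequently,
$$2R\ge\sum_{t,i}\min\big(\mathbb P_+(I_t=i),\mathbb P_-(I_t=i)\big)\big(\Delta_i(y^+)+\Delta_i(y^-)\big)\ge T\Delta/2.\qquad∎$$

*Proof of Lemma 5.* We use Lusin's separation theorem: of two disjoint analytic subsets of a standard Borel space, the first is contained in a Borel set that misses the second (Kechris, 1995, Theorem 14.7).

Let $Z=\{a,b\}\times Y$. On $Z\times\mathbb Z$, write $(v,j)\to(v',j')$ if there is a step from $v$ to $v'$ whose weight $W$ satisfies
$$j'\delta\le j\delta+W-\delta.$$
This relation is a projection of a Borel set, so it is analytic. Its reflexive and transitive closure, *reachability*, is therefore analytic too.

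Let $H$ be the analytic set of points from which some $(v,j)$ with $j\delta>B$ is reachable. By the hypothesis on walks, $E_0=Z\times\{0\}$ misses $H$.

Suppose that a Borel set $E_m$ misses $H$. The set of points reachable from $E_m$ is analytic and also misses $H$. It is therefore contained in a Borel set $E_{m+1}$ that misses $H$. The union $E=\bigcup_mE_m$ is Borel, is closed under $\to$, contains $E_0$, and misses $H$.

It follows that
$$F(v)=\delta\max\{j:(v,j)\in E\}$$
is a Borel function with values in $[0,B]$. For a step of weight $W$ from $v$ to $v'$, closure under $\to$ gives
$$F(v')\ge\delta\Big\lfloor\frac{F(v)+W-\delta}\delta\Big\rfloor\ge F(v)+W-2\delta.$$
Applying this to the two steps of an outcome $x$, we obtain
$$|d(x)-F(a,h_a(x))+F(b,h_b(x))|\le2\delta.$$
Take $f_a=F(a,\cdot)$ and $f_b=-F(b,\cdot)$. ∎
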